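# Fair Bandits over $2^N$ Meta-Arms: Optimal Regret Against Random Access under Arbitrary Monotone Interference

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In the fair probabilistic multi-armed bandit (FP-MAB) of Guo, Zhang, Li and Krunz, a scheduler activates a set of wireless links in each round, and each link's reward depends on the whole set. With $N$ links there are $2^N$ sets, and the known regret bounds for the general model are exponential in $N$. We ask what can be learned if the only structural assumption is monotonicity: activating more links never helps a link that is already active. For max-min fairness measured against the best independent random-access policy, we prove that the minimax regret over $T$ rounds is $\tilde\Theta(\min\{\sqrt{NT},T^{2/3}\})$. The lower bound holds for arbitrary schedulers. Against the best policy with any known pattern of correlation between links, we obtain $\tilde O(\min\{N\sqrt T,T^{2/3}\})$. This second bound holds against all schedules when there are two known networks with supermodular cross interference and no internal interference. Finally, monotonicity alone does not support the natural stronger goals. Competing with all schedules, or with random access under total throughput or any $\alpha$-fair objective with finite $\alpha$, forces linear regret for exponentially many rounds.

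**INDEX TERMS** Probabilistic multi-armed bandit, max-min fairness, monotone interference, random access, minimax regret.

## I. INTRODUCTION

Guo et al. [1] introduced FP-MAB to learn fair transmission schedules when interference is unknown. An arm is a link, and a meta-arm is a set of links that transmit together. They prove max-min regret $O(K\sqrt T\log T)$ for $K$ meta-arms, and bandit methods for concave objectives give $\tilde O(\sqrt{KT})$ [2]. In their main application, however, $K=2^N-1$, so both bounds are vacuous for a few dozen links. They suggest splitting the network or pruning meta-arms, without a guarantee. The question left open is whether fairness can be learned in a large network without an interference model.

We assume only that interference is *monotone*. This covers collision models and signal-to-interference threshold models with arbitrary stationary fading. It also covers ideal successive interference cancellation (SIC), because removing a transmitter makes every remaining decoding step easier. The throughputs in Table 1 of [1] are monotone.

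Monotonicity does not make the best of all schedules learnable (Theorem 5). We therefore fix how the links' decisions are correlated and learn how often each link should transmit. Two examples are central.

**Random access.** Link $n$ transmits independently with probability $q_n$, as in slotted ALOHA. Such a policy generally uses all $2^N$ meta-arms.

**Duty cycling.** Two networks share a frame. The links of one fill it from the start, and the links of the other fill it from the end. Link $n$ occupies a fraction $q_n$ of the frame.

Our contributions are as follows. Throughout, $\tilde O$ and $\tilde\Theta$ hide powers of $\log(NT)$.

(1) Against the best random-access policy, we achieve regret $O(\sqrt{NT}\log(NT))$ and, with a second algorithm, $O(T^{2/3}\log^{1/3}(NT))$ (Theorems 2 and 1). Both algorithms run in polynomial time.

(2) We prove the matching lower bound $\Omega(\min\{\sqrt{NT},T^{2/3}\}/\log^4T)$, even for learners that choose meta-arms freely (Theorem 4). For this benchmark, the $2^N$ meta-arms thus behave like $\min\{N,T^{1/3}\}$ ordinary arms.

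(3) For every known correlation pattern, we achieve $\tilde O(\min\{N\sqrt T,T^{2/3}\})$ (Theorems 1 and 3). For two networks with only supermodular cross interference, this bounds the original regret of [1] against all schedules (Corollary 1).

(4) Among the $\alpha$-fair objectives, max-min is the only one that can be learned against random access in subexponential time under monotonicity alone (Theorem 5). In this setting, the strictest fairness requirement makes learning exponentially easier.

## II. RELATED WORK

### A. Fair and Combinatorial Bandits

Max-min bandits have been studied for collision channels [3] and additive allocations [4]. In both, a user's reward has a prescribed form. Agarwal et al. [5] allow arbitrary dependence on $s$ other users, and their regret for the average reward is exponential in $s$. We allow dependence on all users.

For one submodular objective, Hazan and Kale [6] obtain bandit regret $O(NT^{2/3})$. Cano and Neu [7] use convex bandits to tune LTE/WiFi coexistence, and Szczech et al. [8] study bandit agents for slotted ALOHA experimentally.

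### B. Monotone Iterations in Wireless Networks

Raising each user's action until its demand is met is classical in power control [9] and in ALOHA games [10]. Max-min ALOHA rates can be computed when the conflicts are known [11].

The closest work is by Chandak, Bistritz and Bambos [12]. In their tug-of-war games, each player's action harms the others. Players increase their actions from zero and reset on a one-bit alarm. Given strictly feasible targets and a nondegeneracy condition, the iterates converge. That work does not seek the best common target or bound regret. Our Lemma 1 is a quantitative form of the classical monotonicity principle, and Algorithm 2 is a batched version of the scheme in [12]. The main work here lies in the $\sqrt T$ upper bounds and the lower bound.

We also borrow optimism with importance sampling [13], confidence bounds over several windows [14], flat reward profiles with a hidden bump [15], the standard change of measure [16], and hidden random sets [17].

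## III. PROBLEM FORMULATION

### A. Monotone Interference

Let $\mathcal N=\{1,\dots,N\}$ and $T\ge2$. In round $t$ the learner plays $A_t\subseteq\mathcal N$. It observes a vector $r_t\in[0,1]^N$, freshly drawn from an unknown law that depends only on $A_t$. The coordinates may be correlated. Inactive links earn zero, and $g(A,n)$ denotes the mean reward of link $n$ under $A$. We always assume
$$g(A,n)\ge g(A',n)\qquad\text{whenever } n\in A\subseteq A'. \tag{1}$$

### B. Access Patterns and Regret

**Definition 1** (Access pattern). *An access pattern is a known law for a vector $U\in[0,1]^N$ with uniform marginals. To play the policy $q\in[0,1]^N$, the learner draws a fresh $U$ and activates $A(U,q)=\{n:U_n\le q_n\}$.*

Independent coordinates give random access. For networks $\mathcal N_1$ and $\mathcal N_2$, duty cycling takes one uniform variable $\omega$ and sets $U_n=\omega$ on $\mathcal N_1$ and $U_n=1-\omega$ on $\mathcal N_2$. Define
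$$u_n(q)=\mathbb E\,g(A(U,q),n),\qquad f(q)=\min_nu_n(q),\qquad v^*=\max_qf(q).$$
Let $q^*$ be a maximizer, which exists by continuity. The regret is
$$R_T=Tv^*-\min_n\sum_{t=1}^Tr_{t,n}. \tag{2}$$
A comparator that plays $q^*$ in every round has expected minimum reward at most $Tv^*$. Upper bounds on $\mathbb E R_T$ therefore also bound the regret in [1, Eq. (5)] for that comparator. We write $L=\lceil\ln(4NT^3)\rceil$, so $L\ge4$.

**Lemma 1.** *If $q\le q^*$ coordinatewise, then $v^*-u_n(q)\le q_n^*-q_n$ for every $n$.*

*Proof:* We have $A(U,q)\subseteq A(U,q^*)$. The difference $g(A(U,q^*),n)-g(A(U,q),n)$ is nonpositive if $U_n\le q_n$, by (1). It is zero if $U_n>q_n^*$, and at most one otherwise. Take expectations and use $u_n(q^*)\ge v^*$. ■

**Remark 1:** Random access can be far worse than the best schedule, but it is often within a constant factor. Suppose link $n$ earns mean $c_n$ when no neighbor in a conflict graph is active, and zero otherwise. Suppose also that independent sets within any neighborhood have size at most $\sigma$, where $\sigma\ge1$. One can take $\sigma=2$ for single-hop flows that contend at shared nodes, and $\sigma=5$ for unit-disk graphs.

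Some optimal schedule uses only independent sets, so its airtimes satisfy $\sum_{j\sim n}x_j\le\sigma$. The policy $q=x/(2\sigma)$ then gives $u_n(q)\ge c_nx_n/(4\sigma)$, which is a $1/(4\sigma)$ fraction of the optimum.

## IV. TARGET SEARCH AND LOCAL ASCENT

Our algorithms consist of *runs*. A run tries to give every link a target rate $v$, and it raises an *alarm* when it finds $v$ infeasible. Ordinary bisection on $v$ is unreliable, because a run may survive with a target above $v^*$. Algorithm 1 therefore maintains only an upper bound $\bar v$.

Its parameters are an integer $a$ and an exponent $\rho\in\{2,3\}$. At level $k$, set
$$\Delta_k=2^{-k},\qquad\tau_k=a2^{\rho k},\qquad B_k=\Delta_k\tau_k .$$

**Algorithm 1** Target Search

1. Set $\bar v=1$ and $k=0$.
2. Start a fresh run with target $v=\bar v-\Delta_k$, lasting at most $\tau_k$ rounds.
3. If it raises an alarm, set $\bar v\leftarrow v$ and $k\leftarrow\max\{k-1,0\}$. Otherwise set $k\leftarrow k+1$.
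4. Repeat from Step 2 until $T$ rounds have been played.

**Lemma 2.** *Fix an execution and numbers $x_1,\dots,x_T\ge0$. Suppose that*

*(i) no run with $v\le v^*$ raises an alarm, and*

*(ii) every run at level $k$, even one cut short, satisfies $\sum_{t\in\mathrm{run}}(v-x_t)\le B_k$.*

*Then $\sum_{t=1}^T(v^*-x_t)\le86\,a^{1/\rho}T^{1-1/\rho}$.*

The proof is in Appendix A. Our first type of run is fully local apart from the alarm and the shared randomness of the pattern.

**Algorithm 2** Local Ascent (target $v$, level $k$)

1. Set $q=0$, $\epsilon=\Delta_k/2$ and $m=2L4^k$.
2. Play $q$ for a frame of $m$ rounds. Let $\hat u_n$ be the average reward of link $n$ in the frame.
3. Each link sets $q_n\leftarrow q_n+(v-\epsilon-\hat u_n)^+$.
4. If some $q_n>1$, raise an alarm. Otherwise repeat from Step 2.

**Theorem 1.** *Under (1) and for any access pattern, Algorithms 1 and 2 with $a=8L$ and $\rho=3$ give $\mathbb E R_T\le172L^{1/3}T^{2/3}+1$.*

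*Proof outline*: Lemma 1 keeps $q\le q^*$ when the target is feasible. A link's shortfalls are paid for by its increments, which total at most one. See Appendix B.

## V. OPTIMISTIC ASCENT

Local Ascent discards its samples after every frame. To reach $\sqrt T$ regret, we reuse them.

Let $\epsilon=1/T$, and restrict policies to the grid $\{\epsilon,2\epsilon,\dots,1-\epsilon\}^N$. Suppose we have estimates $\hat u_n(q)$ and a width $\beta(q)$. Call them *valid* if $|\hat u_n(q)-u_n(q)|\le\beta(q)$ whenever they are consulted. When no sample is available, we set $\hat u_n=\beta=1/2$.

**Algorithm 3** Optimistic Ascent (target $v$)

1. Set $q=(\epsilon,\dots,\epsilon)$.
2. While some $n$ has $\hat u_n(q)+\beta(q)<v-\epsilon$, set $q_n\leftarrow q_n+\epsilon$. Raise an alarm if this makes $q_n=1$.
3. Play $q$ for one round and repeat from Step 2.

**Lemma 3.** *With valid estimates, a run with $v\le v^*$ raises no alarm. Moreover, every run satisfies*
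$$\sum_{t\in\mathrm{run}}(v-f(q_t))\le1+2\sum_{t\in\mathrm{run}}\beta_t,$$
*where $q_t$ is the policy played in round $t$ and $\beta_t$ is its width.*

*Proof:* If $v\le\epsilon$, no coordinate is ever raised. If $\epsilon<v\le v^*$, then $q_n^*\ge u_n(q^*)>\epsilon$, so initially $q\le q^*$. Coordinate $n$ is raised only when $u_n(q)<v^*-\epsilon$. Lemma 1 then gives $q_n+\epsilon<q_n^*\le1$. Hence $q\le q^*$ persists and there is no alarm. Finally, every played policy satisfies $f(q_t)\ge v-\epsilon-2\beta_t$. ■

### A. Performance Analysis Under Random Access

Let $P_q$ be the law of the active set, and let $o(x)=x/(1-x)$. Divide each run into *stages*. A stage has an anchor $\bar q$, the first policy that it plays. For $q\ge\bar q$, put
$$z_j=o(q_j)/o(\bar q_j)-1 .$$
The *cell* of the anchor is $\{q\ge\bar q:\sum_jz_j\le1\}$. As soon as Step 2 leaves the cell, a new stage begins at the current $q$, with no samples. After $m\ge1$ rounds of a stage, use
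$$\hat u_n(q)=\frac1m\sum_{s=1}^m\frac{P_q(A_s)}{P_{q_s}(A_s)}\,r_{s,n},\qquad\beta=8\sqrt{L/m}. \tag{3}$$

**Lemma 4.** *With probability at least $1-1/T$, the estimates (3) are valid simultaneously for all stages, all $m$ and $n$, and all $q$ in the current cell.*

The cell is $N$-dimensional, but the width depends only logarithmically on $N$. A union bound over policies would lose a factor $\sqrt N$.

**Theorem 2.** *Under (1) and for random access, run Algorithms 1 and 3 with the estimates (3), $a=34^2NL^2$ and $\rho=2$. With probability at least $1-1/T$,*
$$\sum_{t=1}^T\big(v^*-f(q_t)\big)=O\big(\sqrt{NT}\log(NT)\big).$$
*The same bound holds for $\mathbb E R_T$.*

*Proof outline*: We prove Lemma 4 by expanding the likelihood ratio into monomials with summable coefficients. A monotone path crosses only $O(N\log T)$ cells, and each cell costs as much as one ordinary arm. See Appendix C.

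### B. Performance Analysis Under a General Pattern

For a general pattern, likelihood ratios can be infinite. We instead reuse a past round whenever its $U$ would still produce the same meta-arm.

Suppose the run has played $q_1\le\dots\le q_m\le q$, and let $h=\lfloor\log_2m\rfloor$. For $0\le j\le h$, let $I_j$ be the last $2^j$ rounds and let $q^j$ be the policy of the first of them. Define
$$E_j=\{U:A(U,q^j)=A(U,q)\},\qquad\pi_j=\|q-q^j\|_1 .$$
Set $E_{h+1}=\emptyset$, $\pi_{h+1}=1$ and $\Omega_j=E_j\setminus E_{j+1}$. Use
$$\hat u_n(q)=\sum_{j=0}^h\min\Big\{\pi_{j+1},\,2^{-j}\sum_{s\in I_j}\mathbf 1\{U_s\in\Omega_j\}r_{s,n}\Big\},\qquad\beta=\pi_0+5\sum_{j=0}^h\sqrt{\frac{2NL\,\pi_{j+1}}{2^j}}. \tag{4}$$

**Theorem 3.** *Under (1) and for any access pattern, Algorithms 1 and 3 with the estimates (4), $a=21^2N^2L^3$ and $\rho=2$ give $\mathbb E R_T=O\big(N\sqrt T\log^{3/2}(NT)\big)$.*

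*Proof outline*: A stratum $\Omega_j$ with a short window has small probability unless $q$ has recently moved, and $q$ moves at most $N$ in total. See Appendix D.

### C. Competing With All Schedules for Two Networks

**Corollary 1.** *Let $\mathcal N_1,\mathcal N_2$ be a known partition of the links. Suppose that, for $n\in\mathcal N_i$,*
$$g(A,n)=\mathbf 1\{n\in A\}\,s_n(A\setminus\mathcal N_i),$$
*where $s_n$ is unknown, nonincreasing and supermodular. Then the value $v^*$ of duty cycling equals the max-min value over all distributions on meta-arms. Consequently, regret $\tilde O(\min\{N\sqrt T,T^{2/3}\})$ is achievable against the unrestricted benchmark of [1].*

*Proof:* Write $C=A\,\triangle\,\mathcal N_2$. For $n\in\mathcal N_1$, the reward is $\mathbf 1\{n\in C\}s_n(\mathcal N_2\setminus C)$. For $n\in\mathcal N_2$, it is $\mathbf 1\{n\notin C\}s_n(C\cap\mathcal N_1)$. Both functions are supermodular in $C$. Second differences involving $n$ are nonnegative because $s_n$ is nonincreasing, and the others are nonnegative because $s_n$ is supermodular.

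Among random sets with given marginals, the one supported on a chain maximizes the expectation of every supermodular function [18]. Given any schedule, let $q$ be its vector of airtimes. Duty cycling with this $q$ preserves the marginals of $C$ and makes $C$ nested in $\omega$. It is therefore at least as good for every link. Now apply Theorems 1 and 3. ■

The hypothesis holds when $s_n(A)=\mathbb E\,\varphi_n(\sum_{j\in A}I_{jn})$, where $\varphi_n$ is convex and nonincreasing and the interference powers $I_{jn}\ge0$ have any joint law. Examples include collisions, and an independently Rayleigh-faded desired signal with interference treated as noise. SIC can violate supermodularity, so it is covered by the theorems but not in general by this corollary.

## VI. MORE DISCUSSIONS ON THE PROBLEM AND ALGORITHMS

### A. Lower Bound on Average Regret

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For all $N,T\ge2$ and every learner, which may choose arbitrary meta-arms, some monotone instance with independent Bernoulli rewards has*
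$$\mathbb E R_T\ge c\,\frac{\min\{\sqrt{NT},\,T^{2/3}\}}{\log^4T}$$
*against random access.*

*Proof outline*: We need about $N$ equally fair and statistically distinguishable operating points, one of which hides a small gain. The path of symmetric policies offers only about $\sqrt N$ distinguishable points, because the number of active links fluctuates.

We therefore arrange blocks of links in a binary tree. Each level doubles small changes in the level above, so the leaves record the root's operating point. A conservation identity shows that no time sharing can imitate the hidden gain. See Appendix E.

### B. Other Objectives and Benchmarks

For $0\le\alpha<\infty$, let $W_\alpha(x)=\big(\frac1N\sum_nx_n^{1-\alpha}\big)^{1/(1-\alpha)}$, with the geometric mean at $\alpha=1$. Thus $\alpha=0$ is average throughput and $\alpha=1$ is proportional fairness. Max-min fairness is the limit $\alpha\to\infty$.

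**Theorem 5.** *The following hold for every learner, on monotone instances with deterministic rewards.*

*(a) For each $\alpha<\infty$ there is $c_\alpha>0$, independent of the learner, with this property. For all even $N\ge1/c_\alpha$ and all $T\le e^{c_\alpha N}$, some instance has*
$$T\max_qW_\alpha(u(q))-\mathbb E\,W_\alpha\Big(\sum_tr_t\Big)\ge c_\alpha T$$
*under random access. This remains true if the comparator must have $q_n\ge1/4$ for all $n$.*

*(b) On some instance, time sharing between two meta-arms gives every link rate $1/2$, while*
$$\mathbb E\min_n\sum_tr_{t,n}\le T\,\frac{\log_2(NT)+2}{N}.$$

The proof is in Appendix F. Part (a) also covers total reward under minimum selection fractions, which is the second objective of [1]. Part (b) shows why a restricted benchmark or an extra assumption is necessary.

### C. Computation Complexity and Scalability

In Local Ascent, each link stores $O(1)$ numbers and performs $O(1)$ operations per round. A run of Optimistic Ascent makes at most $NT$ increments, and each estimate is computed from at most $T$ samples. Given a sampler for the pattern, both algorithms take time polynomial in $N$ and $T$. Neither enumerates meta-arms or calls an optimization solver.

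## VII. CONCLUSIONS

*Contributions:* Under arbitrary monotone interference, we determined the minimax regret of max-min fair learning against random access, up to logarithmic factors. We also obtained regret polynomial in $N$ for every known access pattern, and against all schedules in the two-network supermodular model.

*Limitations:* For general patterns, a factor $\sqrt N$ remains between Theorems 3 and 4. We prove no matching lower bound for the class in Corollary 1. The constants are not optimized, and we report no experiments.

## VIII. APPENDIX

### A. Proof of Lemma 2

Let $B^*=a^{1/\rho}T^{1-1/\rho}$. If $T<a$, the sum is at most $T\le B^*$, so assume $T\ge a$.

By (i), the gap $G=\bar v-v^*$ is always nonnegative. A run at level $0$ has $v\le0$ and raises no alarm. By (ii), a run of length $\tau$ at level $k$ contributes at most $B_k+\tau(\Delta_k-G)$ to the sum. There are three cases:

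- A run with an alarm has $v>v^*$, so it contributes at most $B_k$.
- A completed run contributes at most $(2-G/\Delta_k)B_k$.
- A final unfinished run contributes at most $2B_k$.

Charge each alarm at level $k+1$ to the latest preceding completed run at level $k$. No run is charged twice, and $B_{k+1}\le4B_k$. A completed run thus costs at most $(6-G/\Delta_k)B_k$.

Between two completed runs at level $k$ there is an alarm at level $k+1$, which lowers $G$ by $\Delta_k/2$. Counting these runs backward from $j=0$, the $j$th has $G\ge j\Delta_k/2$. Level $k$ therefore costs at most
$$B_k\sum_{j\ge0}(6-j/2)^+=39B_k .$$

A level with a completed run has $\tau_k\le T$, and hence $B_k\le B^*$. Since $B_{k+1}\ge2B_k$, these levels cost at most $78B^*$ together. The unfinished run is at level $0$ or one above a completed level, so it costs at most $8B^*$. ■

### B. Proof of Theorem 1

Within a frame the rewards are conditionally i.i.d. By Hoeffding's inequality [19], $\hat u_n<u_n(q)-\epsilon$ has probability at most $e^{-2m\epsilon^2}=e^{-L}$. With probability at least $1-1/T$, this happens in no complete frame for any link. Work on that event.

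If $v\le v^*$ and $q\le q^*$, the increment of link $n$ is at most $(v-u_n(q))^+\le q_n^*-q_n$, by Lemma 1. Thus $q\le q^*$ persists, which proves (i).

In a complete frame, the shortfall $m(v-\hat u_n)$ is at most $m\epsilon$ plus $m$ times the increment. The increments of all frames before the last total at most one. The last frame has shortfall at most $m$. The shortfall of the run is therefore at most $\epsilon\tau_k+2m=B_k$.

This is (ii) with $x_t=r_{t,n}$. Apply Lemma 2 to each $n$. The failure event adds at most one to $\mathbb E R_T$. ■

### C. Proofs of Lemma 4 and Theorem 2

*Lemma 4.* For $q$ in the cell of $\bar q$,
$$\frac{P_q(A)}{P_{\bar q}(A)}=\frac1Z\prod_{j\in A}(1+z_j)=\frac1Z\sum_{S\subseteq A}z_S,\qquad z_S=\prod_{j\in S}z_j,$$
where $Z=\prod_j(1+\bar q_jz_j)\in[1,e]$. In particular, $P_{\bar q}(A)/P_{q_s}(A)\le e$ throughout the stage. The variables
$$X_s(S,n)=\frac{P_{\bar q}(A_s)}{P_{q_s}(A_s)}\,\mathbf 1\{S\subseteq A_s\}\,r_{s,n}$$
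therefore lie in $[0,e]$. Given the past, their mean is
$$\mu(S,n)=\sum_{A\supseteq S}P_{\bar q}(A)g(A,n),$$
which is constant during the stage.

Fix the starting round of the stage, $m$, $n$ and $S$. Apply the Azuma–Hoeffding inequality, setting the martingale differences to zero after the stage ends. Except with probability $2e^{-(|S|+1)L}$, if the stage lasts at least $m$ rounds, the average $\bar X$ over these rounds satisfies
$$|\bar X(S,n)-\mu(S,n)|\le e\sqrt{(|S|+1)L/(2m)} .$$
The failure probabilities sum over $S$ to $2e^{-L}(1+e^{-L})^N\le4e^{-L}$. Summing over the other choices gives at most $4NT^2e^{-L}\le1/T$.

On the remaining event, for every $q$ in the cell,
$$|\hat u_n(q)-u_n(q)|=\frac1Z\Big|\sum_Sz_S\big(\bar X(S,n)-\mu(S,n)\big)\Big|\le e\sqrt{\frac L{2m}}\sum_{i\ge0}\frac{\sqrt{i+1}}{i!}.$$
Here we used $\sum_{|S|=i}z_S\le(\sum_jz_j)^i/i!\le1/i!$. By Cauchy–Schwarz, the series is at most $\sqrt{e\cdot2e}$. The error is thus at most $e^2\sqrt{L/m}\le\beta$. ■

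*Theorem 2.* When a stage ends, $\sum_j\ln(1+z_j)\ge\ln(1+\sum_jz_j)>\ln2$. During a run, $\sum_j\ln o(q_j)$ increases by at most $2N\ln T$. A run therefore has at most $1+2N\log_2T\le NL$ stages.

A stage of $m$ rounds has $2\sum_t\beta_t\le1+32\sqrt{Lm}\le33\sqrt{Lm}$. By Lemma 3 and Cauchy–Schwarz, a run of length $\tau\le\tau_k$ satisfies
$$\sum_t(v-f(q_t))\le1+33L\sqrt{N\tau}\le\sqrt{a\tau_k}=B_k .$$
Lemma 2 with $x_t=f(q_t)$ proves the first claim. For the second,
$$R_T\le\sum_t(v^*-f(q_t))+\max_n\sum_t(u_n(q_t)-r_{t,n}). \tag{5}$$
The last term is a maximum of $N$ martingales whose increments have range one. Its expectation is at most $\sqrt{T\ln N/2}$. The failure event adds at most one. ■

### D. Proof of Theorem 3

*Validity.* Since $q^{j+1}\le q^j\le q$, the events $E_j$ decrease in $j$. Also $\Pr(U\notin E_j)\le\pi_j$. Put
$$\mu_j=\mathbb E\big[\mathbf 1\{U\in\Omega_j\}\,g(A(U,q),n)\big].$$
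Then $0\le\mu_j\le\Pr(U\in\Omega_j)\le\pi_{j+1}$ and $0\le u_n(q)-\sum_j\mu_j\le\pi_0$.

Fix a link $n$, an interval $I$ of rounds, and deterministic values of $q$, $q^j$ and $q^{j+1}$, where the last may be absent. There are at most $NT^{3N+2}$ choices. Each determines $\Omega=\Omega_j$, $\pi=\pi_{j+1}$ and $\mu=\mu_j$. The variables
$$\mathbf 1\{U_s\in\Omega\}\big[g(A(U_s,q),n)+r_{s,n}-g(A_s,n)\big]-\mu,\qquad s\in I,$$
are martingale differences. They are bounded by $2$ and have conditional variance at most $4\pi$.

Let $\Lambda=2NL$. By Freedman's inequality [20], their average has absolute value at most
$$\sqrt{8\pi\Lambda/|I|}+4\Lambda/(3|I|),$$
except with probability $2e^{-\Lambda}$. The total failure probability is at most $1/T$.

Now consider the choice that the algorithm actually makes. If $s\in I_j$ and $U_s\in\Omega_j$, then $A_s=A(U_s,q)$, because $q^j\le q_s\le q$. The bracket then equals $r_{s,n}$.

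If $\Lambda/|I|\le\pi$, the $j$th term of (4) therefore has error at most $5\sqrt{\pi\Lambda/|I|}$, since truncation at $\pi\ge\mu$ cannot increase the error. Otherwise, truncation bounds the error by $\pi\le\sqrt{\pi\Lambda/|I|}$. The estimates are valid in both cases.

*Sum of widths.* Consider a run of length $\tau$. In round $m+1$ we have $\pi_j=\|q_{m+1}-q_{m+1-2^j}\|_1$ for $j\le h$. The total movement is at most $N$, so these values sum over $m$ to at most $2^jN$.

Fix $j$ and sum its term of $\beta$ over the rounds with $j<h$. Cauchy–Schwarz gives at most $10N\sqrt{L\tau}$, and there are at most $\log_2T\le L/2$ values of $j$. The terms with $j=h$ sum to at most $5\sum_{m<\tau}\sqrt{4NL/m}\le20\sqrt{NL\tau}$. Lemma 3 now gives
$$\sum_t(v-f(q_t))\le2+2N+10NL^{3/2}\sqrt\tau+40\sqrt{NL\tau}\le21NL^{3/2}\sqrt\tau\le B_k .$$
Lemma 2 and (5) complete the proof. ■

### E. Proof of Theorem 4

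Let $\lambda=\lceil\log_2T\rceil$ and $b=25000\lambda^3$.

First suppose that $N<16b$ or $T<512b$. It then suffices to prove a bound $\Omega(\sqrt T)$. Take no interference. Let two links earn fair coins when active, and let all others earn one. Then $v^*=1/2$. Drawing the coins in advance, the minimum reward is at most the minimum of two independent $\mathrm{Bin}(T,1/2)$ variables. Its mean is $T/2-\Omega(\sqrt T)$.

Otherwise, let $M=2^D\ge8$ be the largest power of two not exceeding $\min\{N/(2b),(T/b)^{1/3}\}$. Set
$$\kappa=\frac1{100},\qquad\gamma=\frac1{16D},\qquad\epsilon=\sqrt{\frac M{2560\,bT}},\qquad\epsilon'=\frac\epsilon{D+1}.$$
Then $D\le\lambda$ and $1/T\le\epsilon\le3\kappa/(Mb)$.

*Step 1: The instances.* Take a complete binary tree of depth $D$, with root $o$ and leaves $1,\dots,M$ from left to right. Give each node a block of $b$ links. Any remaining links earn one when active and affect nobody.

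For a meta-arm $A$, let $Y_p$ be the active fraction of block $p$. Put
$$\tilde Y_p=\max\{Y_p,1/4\},\qquad y_p=3\tilde Y_p-1\in[-1/4,2].$$
Let $\bar y_d$ be the average of $y_p$ over the nodes of depth $d$. For a child $c$, define
$$\psi_c(y)=\begin{cases}\min\{2y,1\}&\text{if $c$ is a left child,}\\ \max\{2y-1,0\}&\text{if $c$ is a right child.}\end{cases}$$
Both functions are nondecreasing and $2$-Lipschitz, and their sum is $2y$.

Let $\phi_i(A)$ indicate that $i$ is the rightmost leaf with $Y_i>1/2$, and let $\phi_0=0$. In instance $i\in\{0,\dots,M\}$, set
$$F_c=\tfrac16+\kappa\big(y_c-\psi_c(y_p)\big)\quad(c\text{ a child of }p),\qquad F_o=\tfrac16+\kappa(y_o-\bar y_D)+\epsilon\phi_i .$$
An active link in block $p$ earns an independent Bernoulli reward with mean $F_p/\tilde Y_p$. Since $|F_p-1/6|\le4\kappa$, these means lie in $[0.12,0.84]$.

*Step 2: Monotonicity.* As a function of its own block, a link's mean has the form $3\kappa+C/\tilde Y_p$ with $C>0$, which is nonincreasing. A nonroot block otherwise depends only on its parent, and is nonincreasing in it.

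The root otherwise depends only on the leaves. Adding a leaf link changes $\phi_i$ only if that leaf crosses $1/2$. In that case $\kappa\bar y_D$ increases by $3\kappa/(Mb)\ge\epsilon$, so $F_o$ does not increase. Hence (1) holds.

*Step 3: A conservation identity.* Give each node of depth $d$ the weight $w_p=2^{-d}/(D+1)$. These weights sum to one. Because the two functions $\psi_c$ sum to $2y$, the average of $F_c$ at depth $d\ge1$ is $\frac16+\kappa(\bar y_d-\bar y_{d-1})$. The sum over depths telescopes:
$$\sum_pw_pF_p=\tfrac16+\epsilon'\phi_i(A)\qquad\text{for every }A .$$
The average mean reward in block $p$ is $F_pY_p/\tilde Y_p\le F_p$, and a minimum is at most a weighted average. With $T_i=\sum_t\phi_i(A_t)$, every learner therefore satisfies
$$\mathbb E_i\min_n\sum_tr_{t,n}\le T/6+\epsilon'\,\mathbb E_iT_i . \tag{6}$$

*Step 4: For at least half of the leaves $i$, instance $i$ has $v^*\ge\frac16+\frac34\epsilon'$.* Write $\{\cdot\}$ for the fractional part. Call $x\in[0,1)$ *good* if
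$$\{Mx\}>3/4\qquad\text{and}\qquad\big|\{2^dx\}-1/2\big|\ge\gamma\quad\text{for }0\le d<D .$$
The good points have measure at least $1/4-2\gamma D=1/8$. Each interval $[(i-1)/M,i/M)$ contains good points of measure at most $1/(4M)$. Thus at least $M/2$ of these intervals contain a good point, and we call the corresponding leaves good. Fix a good leaf $i$ and a good $x$ in its interval.

Define $z_o^0=x$ and $z_c^0=\psi_c(z_p^0)$. By induction on $d$, the node of depth $d$ whose dyadic interval contains $x$ has value $\{2^dx\}$. The nodes to its left have value $1$, and those to its right have value $0$. Hence every internal value is at least $\gamma$ from the kink at $1/2$. Leaf $i$ has value above $3/4$, and all later leaves have value $0$.

Next let $\eta=\epsilon'/\kappa$, and define $z_o=x$ and $z_c=\psi_c(z_p)+\eta$. The Lipschitz bound gives $|z_p-z_p^0|\le M\eta\le\gamma/2$. The average of $z$ over the leaves is $x+D\eta$. Let each link of block $p$ transmit independently with probability $(1+z_p)/3$, and let the remaining links always transmit.

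Put $y_p'=3Y_p-1$, so that $\mathbb Ey_p'=z_p$. Let $\mathcal E$ be the event that $|y_p'-z_p|\le\gamma/2$ for all $p$. By Hoeffding's inequality,
$$\Pr(\mathcal E^c)\le4Me^{-b\gamma^2/18}\le4Te^{-5\lambda}\le\frac1{4T^2}\le\frac{\epsilon'}4 .$$

On $\mathcal E$, we have $\tilde Y_p=Y_p$ for all $p$ and $\phi_i=1$. Each $\psi_c$ also stays on the affine branch that contains $z_p^0$. Let $\tilde F_p$ be the affine function obtained from $F_p$ by fixing these branches and setting $\phi_i=1$.

The average mean reward of block $p$ equals $\tilde F_p(y')$ on $\mathcal E$, and both quantities always lie in $[0,1]$. Their expectations therefore differ by at most $\epsilon'/4$. Moreover, $\mathbb E\tilde F_p(y')=\tilde F_p(z)$, and
$$\tilde F_c(z)=\tfrac16+\kappa\eta=\tfrac16+\epsilon',\qquad\tilde F_o(z)=\tfrac16-\kappa D\eta+\epsilon=\tfrac16+\epsilon' .$$
By symmetry within blocks, every link earns at least $\frac16+\frac34\epsilon'$ in expectation.

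*Step 5: Change of measure.* Since $\sum_iT_i\le T$, some good leaf $i$ has $\mathbb E_0T_i\le2T/M$. Instances $0$ and $i$ differ only when $\phi_i=1$. In such a round, at most $b$ Bernoulli means differ, each by at most $4\epsilon$.

The inequality $\mathrm{kl}(s,s')\le(s-s')^2/(s'(1-s'))$ and the chain rule give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le160\,b\epsilon^2\,\mathbb E_0T_i\le1/8 .$$
By Pinsker's inequality, $\mathbb E_iT_i\le2T/M+T/4\le T/2$. Combining this with (6) and Step 4 gives
$$\mathbb E_iR_T\ge\frac{\epsilon'T}4=\frac1{4(D+1)}\sqrt{\frac{MT}{2560\,b}} .$$
Substituting the values of $M$ and $b$ proves the theorem. ■

### F. Proof of Theorem 5

For a downward-closed family $\mathcal I$, the rewards $g(A,n)=\mathbf 1\{n\in A\in\mathcal I\}$ satisfy (1). We choose $\mathcal I$ at random. Each bound holds on average, and hence for some choice.

*(a)* Since $W_\alpha(1/2,1)>1/2$, there is $\delta\in(0,1/8]$ such that $w=W_\alpha(1/2-2\delta,1)>1/2$. Let $H$ be a uniformly random set of $N/2$ links, and let
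$$\mathcal I=\{A:|A|\le N/2\}\cup\{A:|A\cap H|\le(1/2-\delta)N/2\}.$$
Write $\xi=e^{-\delta^2N}$. By Hoeffding's inequality for sampling without replacement [19], a fixed $A$ with $|A|>N/2$ belongs to $\mathcal I$ with probability at most $\xi$.

Couple the learner with its execution on the family $\{A:|A|\le N/2\}$. That execution is independent of $H$, so the two agree except with probability $T\xi$. When they agree, $W_\alpha\le W_0\le T/2$. The learner's expected welfare is therefore at most $T/2+T^2\xi$.

Now take $q_n=1/2-2\delta$ on $H$ and $q_n=1$ elsewhere, so that every $q_n\ge1/4$. The active set lies outside $\mathcal I$ with probability at most $\xi$. Hence $u_n(q)\ge q_n(1-4\xi)$ and $W_\alpha(u(q))\ge w-4\xi$. The regret is at least
$$T\big(w-1/2-(T+4)\xi\big),$$
which proves (a) for sufficiently small $c_\alpha$.

*(b)* Put each link in $H$ independently with probability $1/2$, and let $k=\lceil\log_2(NT)\rceil$. Let $\mathcal I$ consist of the sets of size at most $k$, the subsets of $H$, and the subsets of $\mathcal N\setminus H$. Equal time sharing between $H$ and its complement gives every link rate $1/2$.

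A fixed set of size greater than $k$ belongs to $\mathcal I$ with probability at most $2^{-k}$. Coupling with the family $\{A:|A|\le k\}$ bounds the expected minimum reward by
$$Tk/N+T^22^{-k}\le T(k+1)/N. \qquad ■$$

## REFERENCES

[1] Z. Guo, C. Zhang, M. Li, and M. Krunz, "Fair probabilistic multi-armed bandit with applications to network optimization," *IEEE Trans. Machine Learning in Communications and Networking*, 2024.

[2] S. Agrawal and N. R. Devanur, "Bandits with concave rewards and convex knapsacks," in *Proc. ACM EC*, 2014.

[3] I. Bistritz, T. Baharav, A. Leshem, and N. Bambos, "My fair bandit: Distributed learning of max-min fairness with multi-player bandits," in *Proc. ICML*, 2020.

[4] T. Harada, S. Ito, and H. Sumita, "Bandit max-min fair allocation," arXiv:2505.05169, 2025.

[5] A. Agarwal, A. Agarwal, L. Masoero, and J. Whitehouse, "Multi-armed bandits with network interference," arXiv:2405.18621, 2024.

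[6] E. Hazan and S. Kale, "Online submodular minimization," *J. Machine Learning Research*, vol. 13, 2012.

[7] C. Cano and G. Neu, "Wireless optimisation via convex bandits: Unlicensed LTE/WiFi coexistence," arXiv:1802.04327, 2018.

[8] K. Szczech, M. Wojnar, K. Rusek, K. Kosek-Szott, and S. Szott, "Can bandits learn to share a channel? Distributed multi-armed bandits for slotted ALOHA," arXiv:2611.24676, 2026.

[9] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Selected Areas in Communications*, vol. 13, 1995.

[10] Y. Jin and G. Kesidis, "Equilibria of a noncooperative game for heterogeneous users of an ALOHA network," *IEEE Communications Letters*, vol. 6, 2002.

[11] X. Wang and K. Kar, "Distributed algorithms for max-min fair rate allocation in ALOHA networks," in *Proc. Allerton Conference*, 2004.

[12] S. Chandak, I. Bistritz, and N. Bambos, "Choose your battles: Distributed learning over multiple tug of war games," arXiv:2509.20147, 2025.

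[13] M. Papini, A. M. Metelli, L. Lupo, and M. Restelli, "Optimistic policy optimization via multiple importance sampling," in *Proc. ICML*, 2019.

[14] J. Seznec, A. Locatelli, A. Carpentier, A. Lazaric, and M. Valko, "Rotting bandits are no harder than stochastic ones," in *Proc. AISTATS*, 2019.

[15] R. Kleinberg and T. Leighton, "The value of knowing a demand curve: Bounds on regret for online posted-price auctions," in *Proc. IEEE FOCS*, 2003.

[16] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Computing*, vol. 32, 2002.

[17] Z. Svitkina and L. Fleischer, "Submodular approximation: Sampling-based algorithms and lower bounds," *SIAM J. Computing*, vol. 40, 2011.

[18] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*. Springer, 1983.

[19] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. American Statistical Association*, vol. 58, 1963.

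[20] D. A. Freedman, "On tail probabilities for martingales," *Annals of Probability*, vol. 3, 1975.
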